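# The Worst-Case Generalization Error of SGD on Two-Layer ReLU Networks of Width $m$ Is of Order $1/n+1/\sqrt{nm}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Ding, Zuo and Li (2025) state a generalization bound for stochastic gradient descent (SGD) whose trajectory term is $O(n^{-1})$ and whose total is $O(n^{-2/3})$. They test it on a two-layer ReLU network with cross-entropy loss and report that it improves with width. We determine the worst-case rate for two-layer ReLU networks in the neural tangent scaling, with random initialization and both layers trained for a fixed time. At width $m$ the rate is $\Theta(n^{-1}+(nm)^{-1/2})$. The upper bound holds in every dimension and for all data-independent step sizes and batches. The lower bound holds for cross-entropy loss, small steps and every batch size, on a distribution with five points in $\mathbb R^3$. Thus the rate $n^{-2/3}$ is valid exactly when $m\gtrsim n^{1/3}$, and the rate $n^{-1}$ exactly when $m\gtrsim n$. At fixed width the error can be of order $n^{-1/2}$, which disproves the stated bound.

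**Keywords:** Generalization error, Stochastic gradient descent, ReLU network, Width, Lower bound

## 1 Introduction

Let $S=\{X_1,\ldots,X_n\}$ consist of independent copies of a labelled observation $X=(x,y)$. Let $f(X,\theta)$ be the loss of a network with parameter $\theta$, and put $L(\theta)=\mathbb E_Xf(X,\theta)$. The generalization error of the $k$th SGD iterate is

$$
ge_k=\mathbb E\Big[L(\theta_k)-\frac1n\sum_{i=1}^nf(X_i,\theta_k)\Big],
$$

where the expectation covers the sample, the initialization and the batches. We ask how fast $ge_k$ decays when the training time, meaning the sum of the step sizes, is fixed.

### 1.1 Literature Review

For smooth Lipschitz losses, the stability argument of Hardt et al. (2016) gives $O(n^{-1})$ at any fixed training time. Richards and Kuzborskij (2021) and Lei et al. (2022) developed this approach for shallow networks with smooth activations. Bassily et al. (2020) and Amir et al. (2021) showed that non-smooth convex losses can behave much worse. Their examples are high-dimensional, and the effect disappears as the step size tends to zero.

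For ReLU networks, Rademacher complexity gives bounds of order $n^{-1/2}$ (Arora et al., 2019; Neyshabur et al., 2019; Ji and Telgarsky, 2020). Another approach compares the network with its linearization (Jacot et al., 2018; Du et al., 2019). Recently, Zhou et al. (2026) obtained risk bounds for deep ReLU networks comparable to those of kernel methods. For our question, the direct comparison gives $O(n^{-1}+m^{-1/2})$, the sum of the stability of the linear model and the linearization error.

Neu et al. (2021) and Wang and Mao (2022) avoid smoothness by adding virtual Gaussian noise, which splits the error into a trajectory term and a flatness term. Wang and Mao obtain an $n^{-1/3}$ bound for two-layer ReLU networks. See Haghifam et al. (2023) for limitations of this method and Peng et al. (2026) for a refinement. Xiong et al. (2025) use noise that does not accumulate, in a scheme called *T2pm-SGD*, and state the rate $n^{-2/3}$. To our knowledge, matching bounds in $n$ and $m$ were not known.

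### 1.2 Contributions and organization of the paper

We make three contributions. First, we bound the error of any training algorithm by the fluctuations of the individual neurons. Second, we deduce the bound $O(n^{-1}+(nm)^{-1/2})$ for SGD. At $m=n$ it equals $O(n^{-1})$, whereas both standard arguments above give $O(n^{-1/2})$. Third, we construct a matching example, in which about $\sqrt m$ neurons switch off and a sampling fluctuation decides whether they switch on again.

Section 2 states these results, and Section 3 compares them with the bounds for *T2pm-SGD*. Section 4 discusses their scope. All proofs are in Section 5.

## 2 Main Results

### 2.1 Updating Rules

Let $\phi(u)=\max(u,0)$ and $\theta=(a,w_1,\ldots,w_m)$, with $a\in\mathbb R^m$ and $w_j\in\mathbb R^d$. The network and the loss are

$$
h_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle),\qquad f(X,\theta)=\ell(h_\theta(x),y).
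$$

With the convention $\phi'(0)=0$, SGD updates both layers by

$$
\theta_s=\theta_{s-1}-\frac{\eta_s}{|M_s|}\sum_{i\in M_s}\nabla f(X_i,\theta_{s-1}),\qquad s=1,\ldots,k .
$$

**Condition 1.** The inputs satisfy $\|x\|\le2$. The derivative $\ell'$ in the first argument is 1-Lipschitz and bounded by 1 in absolute value, and $\mathbb E|\ell(0,y)|<\infty$.

**Condition 2.** The initial weights $a_j^0\sim\mathrm{Unif}\{-1,1\}$ and $w_j^0\sim N(0,I_d)$ are independent of each other and of $S$.

**Condition 3.** The step sizes and batches are independent of $(S,\theta_0)$, and $\sum_s\eta_s\le T$.

Condition 1 covers the cross-entropy loss $\log(1+e^{-yu})$, the Huber loss and many bounded non-convex losses. Below, $C$ denotes a constant depending only on $T$.

### 2.2 $ge$ and the Fluctuations of Neurons

As in Negrea et al. (2019) and Xiong et al. (2025), we consider a subset $J\subset\{1,\ldots,n\}$ and condition on the remaining data. Let $\mathbb E_J$ average over $S_J=(X_i)_{i\in J}$ alone, and put $\|Y\|_J=(\mathbb E_J\|Y\|^2)^{1/2}$.

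**Theorem 1.** *Assume Condition 1. Let $\theta$ be any function of $S_J$, let $\bar\theta$ not depend on $S_J$, and put $\bar\Gamma^2=\mathbb E_x\,m^{-1}\sum_j\phi(\langle\bar w_j,x\rangle)^2$. Then*

$$
\Big|\mathbb E_J\sum_{i\in J}\big(L(\theta)-f(X_i,\theta)\big)\Big|\le\sqrt{|J|}\,\Big(2\bar\Gamma\|a-\bar a\|_J+\frac{29}{\sqrt m}\sum_{j=1}^m\|a_j(w_j-\bar w_j)\|_J\Big).
$$

**Remark 1.** Measuring each neuron separately follows Neyshabur et al. (2019). Here it pays off because few neurons are unstable. If $\sqrt m$ neurons fluctuate by $m^{-1/2}$ each, the last term is of order $m^{-1/2}$. The Euclidean fluctuation of the whole layer is of the larger order $m^{-1/4}$.

### 2.3 Upper Bound of $ge$

**Theorem 2.** *Under Conditions 1–3, for all $n,m,d,k\ge1$,*

$$
|ge_k|\le C\Big(\frac1n+\frac1{\sqrt{nm}}\Big).
$$

### 2.4 Lower Bound of $ge$ for Cross-Entropy Loss

Now let the batches be independent uniform subsets of size $b$, and let $\eta_s=\eta=T/k$.

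**Theorem 3.** *Let $\ell$ be the cross-entropy loss and assume Condition 2. For each $T>0$ there are positive constants $c,\kappa,m_0$ with the following property. For all $m,n\ge m_0$, there is a distribution on at most five labelled points in $\mathbb R^3$, satisfying Condition 1, for which*

$$
ge_k\ge c\Big(\frac1n+\frac1{\sqrt{nm}}\Big)
$$

*for every $b\in\{1,\ldots,n\}$ and every $\eta=T/k\le\kappa^4/n$.*

For $b=1$, the condition on $\eta$ is met with a bounded number of passes over the data.

When $m\ll n$, we use the following distribution. Here $q$ and $\lambda$ are small constants, and

$$
\beta=\frac{\kappa}{\sqrt n},\qquad\nu=\frac{\kappa^2}{\sqrt n},\qquad\gamma=\frac{\kappa^3}{n\sqrt m}.
$$

| Point $\iota$ | Input $x^{(\iota)}$ | Label $y^{(\iota)}$ | Probability $p_\iota$ |
|---|---|---|---|
| 1 | $(1,\gamma,0)$ | $+1$ | $q$ |
| 2 | $(-1,0,0)$ | $-1$ | $\lambda q$ |
| 3 | $(\nu/p_3,0,1)$ | $+1$ | $\lambda q$ |
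| 4 | $(-\nu/p_4,0,1)$ | $-1$ | $q$ |
| 5 | $(-2\nu/p_5,0,\beta)$ | $+1$ | $1-2q-2\lambda q$ |

We outline the proof, which is given in Section 5.4. Points 1 and 2 push the first coordinate of a neuron in the same direction. If its second coordinate is negative, there is a thin gap in which neither point activates it. About $\sqrt m$ neurons reach this gap.

Inside the gap, only points 3, 4 and 5 act. Write $\psi(u)=(1+e^{-u})^{-1}$. To leading order, their population force on the first coordinate is proportional to

$$
\psi(-u)+\psi(u)-1=0,\qquad u=h_\theta((0,0,1)).\tag{1}
$$

This cancellation holds for every value of $u$, so random initialization does not disturb it. Passage through the gap is therefore decided by sampling fluctuations of order $n^{-1/2}$.

The neurons that pass change the predictions at points 1 and 2 by order $m^{-1/2}$. Training of the second layer transmits this change to points 3 and 4, whose sample frequencies caused it. The resulting covariance is of order $(nm)^{-1/2}$.

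## 3 Consequences for Perturbed SGD Bounds

Theorems 2 and 3 immediately give the width needed for each rate.

**Corollary 1.** *Fix $T>0$ and $\alpha\in[1/2,1]$, and let $m=m(n)\ge m_0$. The supremum of $|ge_k|$ under Conditions 1–3 is $O(n^{-\alpha})$ if and only if $m=\Omega(n^{2\alpha-1})$. It is never $o(n^{-1})$.*

So width does reduce the worst-case error, and the benefit ends at $m\asymp n$.

Theorem 3 of Xiong et al. (2025) implies that, for a bounded loss with bounded gradients and any noise level $\sigma>0$,

$$
|ge_k|\le|\xi_k|+\frac{C'}{n\sigma}\Big(\sum_s\eta_s^2\Big)^{1/2}.\tag{2}
$$

Here $C'$ depends only on the bounds for the loss and its gradients. The flatness term $\xi_k$ is the difference between the expected changes in training loss and test loss when $N(0,\sigma^2I)$ noise is added to $\theta_k$. Their rate $n^{-2/3}$ is derived from that theorem.

**Corollary 2.** *Inequality (2) fails for a family of uniformly bounded, uniformly Lipschitz losses in fixed dimension. Its right side is $O(n^{-3/4})$ for a suitable $\sigma$, while its left side is $\Omega(n^{-1/2})$.*

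**Remark 2.** The derivation of (2) treats a perturbed iterate as independent of the noise that was added to it. This independence does not hold in general. None of our proofs uses (2).

## 4 Conclusions

At fixed training time, the worst-case generalization error of SGD on a two-layer ReLU network is of order $n^{-1}+(nm)^{-1/2}$, with no logarithmic factors and no dependence on the input dimension. The second term comes from neurons near the kink of the activation, and small steps do not remove it.

The result concerns scalar outputs and the neural tangent scaling, and we have not optimized the dependence on $T$. The hard distribution depends on $n$ and $m$, so the lower bound says nothing about a particular benchmark. We leave open whether a bounded number of large steps can produce the same error.

## 5 Technique Details

### 5.1 Lemmas

We use two forms of the contraction principle. Let $\epsilon_i$ be independent uniform signs, let $u_i$ and $\Pi$ be real functions of a parameter, and let each $\varphi_i$ be 1-Lipschitz. Then (Meir and Zhang, 2003)

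$$
\mathbb E\sup\Big[\sum_i\epsilon_i\varphi_i(u_i)-\Pi\Big]\le\mathbb E\sup\Big[\sum_i\epsilon_iu_i-\Pi\Big].\tag{3}
$$

If also $\varphi_i(0)=0$, then $\mathbb E\sup|\sum_i\epsilon_i\varphi_i(u_i)|\le2\,\mathbb E\sup|\sum_i\epsilon_iu_i|$ (Ledoux and Talagrand, 1991, Theorem 4.12). We also use the identity

$$
h_\theta(x)-h_{\bar\theta}(x)=\frac1{\sqrt m}\sum_j\Big[(a_j-\bar a_j)\phi(\langle\bar w_j,x\rangle)+a_j\big(\phi(\langle w_j,x\rangle)-\phi(\langle\bar w_j,x\rangle)\big)\Big].\tag{4}
$$

**Lemma 1.** *For real numbers $g_i$ and vectors $\|x_i\|\le2$, $i\le N$, the variable*

$$
Z=\sup_{v\ne0}\frac1{\|v\|}\Big|\sum_i\epsilon_i\big(\phi(g_i+\langle v,x_i\rangle)-\phi(g_i)\big)\Big|
$$

*satisfies $\mathbb EZ^2\le200N$.*

*Proof.* Write $v=te$ with $t>0$ and $\|e\|=1$. Put $s_i=1$ if $g_i>0$ and $s_i=-1$ otherwise. The $i$th difference quotient equals

$$
\mathbf 1\{g_i>0\}\langle e,x_i\rangle+\phi\big(-\min(|g_i|/t,2)-s_i\langle e,x_i\rangle\big).
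$$

Order the indices so that $|g_i|$ decreases. For every $t$, summation by parts gives

$$
\Big|\sum_i\epsilon_i\min(|g_i|/t,2)\Big|\le2\max_l\Big|\sum_{i\le l}\epsilon_i\Big|.
$$

By Doob's inequality, the right side has mean at most $4\sqrt N$. Each of the two classes linear in $e$ has expected supremum at most $2\sqrt N$. Contraction therefore gives $\mathbb EZ\le14\sqrt N$. Changing one sign changes $Z$ by at most 4, so $\mathrm{Var}\,Z\le4N$ by the Efron–Stein inequality. ∎

For the next lemma, fix the step sizes and batches. Define

$$
\omega_i=\sum_{s:\,i\in M_s}\frac{\eta_s}{|M_s|},\qquad e_J=\frac1{\sqrt m}+\Big(\sum_{i\in J}\omega_i^2\Big)^{1/2},
$$

so that $\sum_i\omega_i\le T$. With $C_0=2T(1+17Te^{2T})$, put

$$
I_j(x)=\mathbf 1\big\{x\ne0,\ |\langle w_j^0,x\rangle|\le C_0\|x\|/\sqrt m\big\},\qquad\Lambda_j=\sum_i\omega_iI_j(x_i).
$$

These indicators mark the activations that can change, as in Du et al. (2019). Given $x$, they are independent with means at most $C_0/\sqrt m$. Hence their average $\bar I(x)$ satisfies $\mathbb E\bar I(x)^2\le C/m$.

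**Lemma 2.** *Assume Conditions 1–3. For each $J$ there is a function $\bar\theta$ of $(\theta_0,S_{J^c})$ with $\mathbb E\|\bar\theta-\theta_0\|^8\le C$, and there are variables $D_0,\ldots,D_m$ with $\mathbb E\sum_jD_j^2\le Ce_J^2$, such that the weights of $\theta_k$ satisfy*

$$
\|a-\bar a\|\le D_0,\qquad|a_j|\,\|w_j-\bar w_j\|\le D_j+\frac{C\Lambda_j}{\sqrt m}.\tag{5}
$$

*Moreover, $\|h_{\theta_k}(x)-h_{\bar\theta}(x)\|_{L^{3/2}}\le Ce_J$ for each fixed $x$ with $\|x\|\le2$.*

*Proof.* **A priori bounds.** Put

$$
\Gamma(x)=2+\Big(\frac1m\sum_j\langle w_j^0,x\rangle^2\Big)^{1/2},\qquad Q_s=\frac{\eta_s}{|M_s|}\sum_{i\in M_s}\Gamma(x_i)^2,\qquad Q=\sum_sQ_s .
$$

Since $\|\nabla h_\theta(x)\|\le\Gamma(x)+2\|\theta-\theta_0\|$, Gronwall's inequality gives $\|\theta_s-\theta_0\|\le e^{2T}Q$. Also $\Gamma(x_i)^2\le8+8\chi_i$, where $m\chi_i$ is chi-square with $m$ degrees of freedom. Thus $Q$ has bounded moments of every order. Since $\|\chi_i-1\|_{L^4}\le C/\sqrt m$, the event $\Omega=\{Q\le17T\}$ satisfies $\mathbb P(\Omega^c)\le Cm^{-2}$.

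On $\Omega$, at every step, $|a_j|\le1+17Te^{2T}$ and hence $\|w_j-w_j^0\|\le C_0/\sqrt m$. Furthermore,

$$
|a_j-a_j^0|\le A_j:=\frac1{\sqrt m}\sum_i\omega_i\big(|\langle w_j^0,x_i\rangle|+2C_0\big),\qquad\sum_jA_j^2\le C .
$$

**The reference path.** Let $\Phi(x)=\nabla h_{\theta_0}(x)$ and $h^{\rm lin}_\theta=h_{\theta_0}+\langle\Phi,\theta-\theta_0\rangle$. Starting from $\bar\theta_0=\theta_0$, define

$$
\bar\theta_s=\bar\theta_{s-1}-\eta_s\mathbb E_Jg_s,\qquad g_s=\frac1{|M_s|}\sum_{i\in M_s}\ell'\big(h^{\rm lin}_{\bar\theta_{s-1}}(x_i),y_i\big)\Phi(x_i).
$$

Take $\bar\theta=\bar\theta_k$. Then $\|\bar\theta-\theta_0\|\le\mathbb E_JQ$, which gives the moment bound.

Let $\zeta_s=\sum_{l\le s}\eta_l(g_l-\mathbb E_Jg_l)$. Given $(\theta_0,S_{J^c})$, this is a sum over $i\in J$ of independent centered vectors. Before centering, the $i$th vector has norm at most $\omega_i\Gamma(x_i)$. Expanding the fourth moment gives $\|\zeta_s\|_{L^4}\le Ce_J$.

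**Comparison on $\Omega$.** Write $\theta_s-\bar\theta_s=F_s+\delta_s$, where

$$
F_s=-\sum_{l\le s}\frac{\eta_l}{|M_l|}\sum_{i\in M_l}\ell'\big(h_{\theta_{l-1}}(x_i),y_i\big)\big(\nabla h_{\theta_{l-1}}(x_i)-\Phi(x_i)\big).
$$

Neuron $j$ keeps its activation at $x$ unless $I_j(x)=1$. So the blocks of $F_s$ satisfy

$$
\|F_s^{a}\|\le\frac C{\sqrt m},\qquad\|F_s^{w_j}\|\le\frac{C(A_j+\Lambda_j)}{\sqrt m}.\tag{6}
$$

Put $E=m^{-1/2}+(\sum_i\omega_i\bar I(x_i)^2)^{1/2}$. Then $\mathbb EE^2\le C/m$ and $m^{-1}\sum_j\Lambda_j\le CE$. Each $w_j$-block of $\Phi(x)$ has norm at most $2/\sqrt m$, so (6) gives $|\langle\Phi(x),F_s\rangle|\le C\Gamma(x)E$. The linearization error satisfies

$$
|h_{\theta_s}(x)-h^{\rm lin}_{\theta_s}(x)|\le\frac Cm\sum_j\big(A_j+I_j(x)\big)\le C\big(m^{-1/2}+\bar I(x)\big).
$$

Therefore

$$
|h_{\theta_s}(x)-h^{\rm lin}_{\bar\theta_s}(x)|\le\Gamma(x)\|\delta_s\|+C\Gamma(x)E+C\bar I(x).
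$$

Subtracting the two recursions and using that $\ell'$ is 1-Lipschitz, we get

$$
\|\delta_s\|\le\|\zeta_s\|+CE+\sum_{l\le s}Q_l\|\delta_{l-1}\|.
$$

Gronwall's inequality yields $\|\delta_k\|\le\|\zeta_k\|+CE+C\sum_lQ_l\|\zeta_{l-1}\|$. Since $\|Q_l\|_{L^4}\le C\eta_l$, it follows that $\mathbb E[\|\delta_k\|^2\mathbf 1_\Omega]\le Ce_J^2$. On $\Omega$ we may thus take $D_0=\|\delta_k\|+C/\sqrt m$ and $D_j=C(\|\delta_k^{w_j}\|+A_j/\sqrt m)$.

**Completion.** On $\Omega^c$, define $D_0$ and $D_j$ as the left sides of (5). Their squares sum to at most $(1+\|\theta_k-\theta_0\|)^2\|\theta_k-\bar\theta\|^2$. This contributes at most $C\,\mathbb P(\Omega^c)^{1/2}\le C/m$ to the expectation.

Finally, (4) and (5) bound $|h_{\theta_k}(x)-h_{\bar\theta}(x)|$ by

$$
D_0\big(\Gamma(x)+2\|\bar\theta-\theta_0\|\big)+\Big(\sum_jD_j^2\Big)^{1/2}+CE .
$$

Hölder's inequality gives the last assertion. ∎

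### 5.2 Proof of Theorem 1

For positive constants $\lambda_0,\ldots,\lambda_m$, let

$$
\Pi(\theta)=\lambda_0\|a-\bar a\|^2+\sum_{j\ge1}\lambda_ja_j^2\|w_j-\bar w_j\|^2 .
$$

Subtracting $f(\cdot,\bar\theta)$ from the loss does not change the expectation in the theorem. Add and subtract $\Pi(\theta)$, take a supremum over parameters, symmetrize, and apply (3). For either sign of that expectation, this gives the upper bound

$$
\mathbb E_J\Pi(\theta)+\mathbb E\sup_\vartheta\Big[2\sum_{i\in J}\epsilon_i\big(h_\vartheta(x_i)-h_{\bar\theta}(x_i)\big)-\Pi(\vartheta)\Big].
$$

By (4), the sum over $i$ at a parameter $\vartheta=(a,w_1,\ldots,w_m)$ is at most

$$
Z_0\|a-\bar a\|+\frac1{\sqrt m}\sum_{j\ge1}Z_j|a_j|\,\|w_j-\bar w_j\|.
$$

Here $Z_0$ is the norm of the vector $\big(m^{-1/2}\sum_i\epsilon_i\phi(\langle\bar w_j,x_i\rangle)\big)_j$, so $\mathbb EZ_0^2=|J|\bar\Gamma^2$. For $j\ge1$, $Z_j$ is the variable of Lemma 1 with $g_i=\langle\bar w_j,x_i\rangle$.

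Completing squares bounds the supremum by $Z_0^2/\lambda_0+\sum_{j\ge1}Z_j^2/(m\lambda_j)$. Take expectations and optimize each $\lambda_j$ separately. Since $2\sqrt{200}<29$, the theorem follows. ∎

### 5.3 Proof of Theorem 2

Condition on the step sizes and batches. Apply Theorem 1 with $\bar\theta$ from Lemma 2, for which $\mathbb E\bar\Gamma^2\le C$. Independence of the observations gives

$$
\|\Lambda_j\|_J\le\mathbb E_J\Lambda_j+\Big(\sum_{i\in J}\omega_i^2\Big)^{1/2},
$$

so $\mathbb E\|\Lambda_j\|_J\le Ce_J$. By (5) and the Cauchy–Schwarz inequality,

$$
\Big|\mathbb E\sum_{i\in J}\big(L(\theta_k)-f(X_i,\theta_k)\big)\Big|\le C\sqrt{|J|}\,e_J .\tag{7}
$$

Relabel the observations so that $\omega_1\ge\cdots\ge\omega_n$, and let $J_l=\{i\le n:2^l\le i<2^{l+1}\}$. Then $\sum_l\sqrt{|J_l|}\le4\sqrt n$, and

$$
\sum_l\Big(|J_l|\sum_{i\in J_l}\omega_i^2\Big)^{1/2}\le\sum_l2^l\omega_{2^l}\le2T .
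$$

Summing (7) over these sets gives $n|ge_k|\le C(\sqrt{n/m}+1)$. ∎

### 5.4 Proof of Theorem 3

Consider any sequence of problems with $m,n\to\infty$, $\kappa\to0$, $\eta\le\kappa^4/n$ and arbitrary batch sizes. We prove two claims.

* **(A)** For suitable fixed $q,\lambda\in(0,1/10)$, if $n/m\to\infty$, the five-point distribution gives $\liminf\sqrt{nm}\,ge_k>0$.
* **(B)** If $n/m$ is bounded, the single input $(0,0,1)$ with a uniform random label gives $\liminf n\,ge_k>0$.

These claims imply the theorem. If it failed for $(c,\kappa,m_0)=(1/i,1/i,i)$ for every $i$, a subsequence of the failures would contradict (A) or (B).

Steps 1–5 prove (A). The symbols $o(\cdot)$ and $O_P(\cdot)$ refer to the sequence, with $q$ and $\lambda$ fixed. Constants in terms of the form $O(q^p)$ depend only on $T$.

**Step 1: expansion in the width.** Index the iterates by $t=s\eta$, keeping them constant between steps. Group 1 consists of point 1, group 2 of point 2, and group 3 of points 3 and 4. Put

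$$
v_1=(1,0,0),\qquad v_2=-v_1,\qquad v_3=(0,0,1),\qquad h_c(t)=h_{\theta(t)}(v_c).
$$

Eventually, every input of group $c$ is within $\beta$ of $v_c$, and $\|x^{(5)}\|\le2\beta$. Note that $\beta=o(m^{-1/2})$.

Let $r(u,y)=-\ell'(u,y)=y\psi(-yu)$. Let $P_c(t)$ be the sum of $(\eta/b)\,r(h_{\theta_{s-1}}(x_i),y_i)$ over the steps up to time $t$ and the $i\in M_s$ belonging to group $c$. Its total variation is at most $T$. Integrals against it are left-endpoint sums.

Put $N_j=1+\|w_j^0\|$. One step changes $(a_j,w_j)$ by at most $2\eta m^{-1/2}\|(a_j,w_j)\|$, so $a_j$ has total variation at most $CN_j/\sqrt m$. With probability tending to one, therefore, $a_j=a_j^0+o(1)$ and $\|w_j-w_j^0\|\le4T/\sqrt m$ for all $j$ and $t$.

Classify the neurons by the value of $\min(|w_{j1}^0|,|w_{j3}^0|)$. A neuron is a *boundary* neuron if this value is at most $5T/\sqrt m$, and is *regular* if it exceeds $5T/\sqrt m+\beta N_j$. Only $O_P(m\beta)$ neurons are neither. The sum of $N_j$ over all non-regular neurons is $O_P(\sqrt m)$.

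Define

$$
z_{jc}=\phi(\langle w_j^0,v_c\rangle),\qquad\chi_{jc}=\mathbf 1\{z_{jc}>0\},
$$

$$
\alpha_j=\sqrt m(a_j-a_j^0),\qquad Z_{jc}=\sqrt m\big(\phi(\langle w_j,v_c\rangle)-z_{jc}\big).
$$

Then $|Z_{jc}|\le4T$, and

$$
h_c(t)-h_c(0)=\frac1m\sum_j\big(\alpha_jz_{jc}+a_j^0Z_{jc}+m^{-1/2}\alpha_jZ_{jc}\big).
$$

A regular neuron has activation $\chi_{jc}$ on group $c$ at all times. The update rule gives

$$
\begin{aligned}
\alpha_j&=\sum_cz_{jc}P_c+m^{-1/2}\sum_c\int Z_{jc}\,dP_c+O(\beta N_j)&&\text{for all }j,\\
Z_{jc}&=\chi_{jc}a_j^0P_c+m^{-1/2}\chi_{jc}\int\alpha_j\,dP_c+O(\beta)&&\text{for regular }j.
\end{aligned}
$$

Substitute these formulas. In the terms with prefactor $m^{-3/2}$, replace $\alpha_j$ and $Z_{jc}$ by their leading terms and sum over all $j$, at a cost of $O_P(1/m)$. What remains of those terms consists of bounded multiples of $m^{-3/2}\sum_ja_j^0z_{jc}\chi_{jc'}$. These are $O_P(1/m)$ because the signs $a_j^0$ are independent. Hence the vector $h=(h_1,h_2,h_3)$ satisfies, uniformly in $t$,

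$$
h(t)=h(0)+K^mP(t)+m^{-1/2}B^m(t)+o_P(m^{-1/2}),\tag{8}
$$

where

$$
K^m_{cc'}=\frac1m\sum_j\big(z_{jc}z_{jc'}+\chi_{jc}\mathbf 1\{c=c'\}\big),\qquad B_c^m=\frac1{\sqrt m}\sum_{j\text{ boundary}}\big(a_j^0Z_{jc}-\chi_{jc}P_c\big).
$$

We also have, uniformly in $t$,

$$
h_{\theta(t)}(x^{(\iota)})=h_c(t)+O_P(\beta)\ \text{ for }\iota\text{ in group }c,\qquad h_{\theta(t)}(x^{(5)})=O_P(\beta).\tag{9}
$$

For the first assertion, the regular neurons contribute $m^{-1/2}\sum_ja_j\chi_{jc}\langle w_j,x^{(\iota)}-v_c\rangle$ to the difference. This is $O_P(\beta)$ at initialization, by independence of the signs, and training changes it by at most $C\beta m^{-1}\sum_jN_j^2$. The other neurons contribute at most $C\beta m^{-1/2}\sum_{j\text{ non-regular}}N_j$. For point 5, the initial output is $O_P(\beta)$ and its change is again at most $C\beta m^{-1}\sum_jN_j^2$.

**Step 2: the limiting forces.** Let $\hat p_\iota$ be the sample frequencies and put $\xi^n_\iota=\sqrt n(\hat p_\iota-p_\iota)$. Run SGD also on an independent sample $\tilde S$, with the same initialization and batches, and mark its quantities with tildes.

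By the central limit theorem, $(h(0),\xi^n,\tilde\xi^n)$ converges in law to independent centered Gaussian vectors $(H,\xi,\tilde\xi)$, where

$$
\mathrm{Cov}(\xi)=\mathrm{diag}(p)-pp^\top,\qquad\mathrm{Cov}(H)=\begin{pmatrix}\frac12&0&\frac1{2\pi}\\0&\frac12&\frac1{2\pi}\\\frac1{2\pi}&\frac1{2\pi}&\frac12\end{pmatrix}.
$$

Also $K^m\to K=\mathrm{Cov}(H)+I/2$ in probability. By Skorokhod's representation and passage to subsequences, we may assume that these convergences hold almost surely, as do the finitely many other convergences in probability used in the proof.

With sums over the points of group $c$, put

$$
\rho_c(u)=\sum_\iota p_\iota\,r(u,y^{(\iota)}),\qquad R_c(u)=\sum_\iota\xi_\iota\,r(u,y^{(\iota)}),
$$

and define $R_c^n$ in the same way from $\xi^n$. The martingale part of $P_c$ is uniformly $O_P(\sqrt\eta)$, and $\sqrt\eta\le\beta$. Thus (9) gives

$$
P_c(t)=\int_0^t\big[\rho_c(h_c)+n^{-1/2}R_c^n(h_c)\big]ds+O_P(\beta).\tag{10}
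$$

The error here is both $o_P(n^{-1/2})$ and $o_P(\kappa)$. By (8) and Gronwall's inequality, $h$ and $\tilde h$ converge uniformly to the solution of

$$
\frac{d\bar h}{dt}=K\rho(\bar h),\qquad\bar h(0)=H .
$$

Moreover, $P_c$ converges uniformly to $\bar P_c(t)=\int_0^t\rho_c(\bar h_c)\,ds$. The functions $A_1=\bar P_1$ and $A_2=-\bar P_2$ have strictly positive derivatives.

Now consider a neuron that is active on points 3, 4 and 5. Their contribution to $Y=a_j^0\sqrt m\,w_{j1}$ is $\nu\int|a_j|\,dU$. Here $U$ is defined like $P_c$, with weights $1/p_3$, $-1/p_4$ and $-2/p_5$ on the three points. By (9) and the cancellation (1), the drift $V^n$ of $\sqrt n\,U$ converges uniformly to

$$
V(t)=\psi(-\bar h_3(t))\,\Xi_1+\psi(\bar h_3(t))\,\Xi_2,\qquad\Xi_1=\frac{\xi_3}{p_3}-\frac{\xi_5}{p_5},\quad\Xi_2=\frac{\xi_4}{p_4}-\frac{\xi_5}{p_5}.
$$

The martingale part of $\sqrt n\,U$ is uniformly $O_P(\sqrt{n\eta})=o_P(\kappa)$. After summation by parts, the contribution of these points to $Y$ over any interval $[t_1,t_2]$ is

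$$
\frac{\kappa^2}n\Big(\int_{t_1}^{t_2}|a_j|V^n\,ds+o(\kappa)\Big),\tag{11}
$$

uniformly in the interval and the neuron.

The ratio $\Xi_1/(\Xi_1-\Xi_2)$ has a density and is independent of $H$. By Sard's theorem, it is almost surely not a critical value of $\psi(\bar h_3(\cdot))$. So $V$ has finitely many zeros on $[0,T]$, all simple.

**Step 3: the boundary neurons.** Give each neuron with $|w^0_{j1}|\le5T/\sqrt m$ the mark $(a_j^0,\sqrt m\,w_{j1}^0,w_{j2}^0,w_{j3}^0)$. By a mean and variance computation, $m^{-1/2}$ times the counting measure of the marks converges weakly in probability. The limit is $(2\pi)^{-1/2}$ times Lebesgue measure on $[-5T,5T]$ in the rescaled coordinate, times the law of the other three coordinates.

The same holds with $w_{j1}^0$ and $w_{j3}^0$ exchanged, and only $O_P(1)$ neurons are of both kinds. The summands of $B^m$ are bounded. By the extended continuous mapping theorem, it suffices to follow a neuron whose mark converges to a point outside a null set.

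*Neurons with $w_{j3}^0$ near zero.* Their summands in $B^m_1$ and $B^m_2$ tend to zero. While $\sqrt m\,w_{j3}$ exceeds a fixed positive level, its increments are those of $a_j^0\bar P_3$, up to $o(1)$. Below a fixed negative level its increments are $o(1)$. Let $y_0$ be its limiting initial value.

If $\rho_3(\bar h_3)$ has no zero on $[0,T]$, then $\bar P_3$ is monotone, and

$$
\phi(\sqrt m\,w_{j3}(t))\to\phi\big(y_0+a_j^0\bar P_3(t)\big)\mathbf 1\{y_0>0\}.
$$

In this case the limit of $B_3^m$ depends only on $H$.

Otherwise $\rho_3(\bar h_3)=O(q^2)$ throughout, because both $\rho_3'$ and $d\bar h/dt$ are $O(q)$. Then only neurons with $0\le y_0\le Cq^2$ contribute, and each contributes $O(q^2)+o(1)$. In both cases,

$$
B_3^m-\tilde B_3^m=O(q^4)+o(1).
$$

*Neurons with $w_{j1}^0$ near zero.* Their summands in $B_3^m$ tend to zero. Take $a_j^0=1$; the other sign is treated identically with points 1 and 2 exchanged. Point 2 is active when $Y<0$, and point 1 is active when $Y>-\kappa^3w_{j2}/n$, where $w_{j2}=w^0_{j2}+o(1)$. These two points only push $Y$ upward, by at most $2\eta=o(\kappa^3/n)$ per step. By (11), the other points move it by $O(\kappa^2/n)$ over any interval.

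A neuron starting at a positive value of $Y$ contributes $o(1)$, as does one starting below $-A_2(T)$. One starting at $-A_2(s)$ reaches zero at time $s+o(1)$, and we may assume $V(s)\ne0$. There are three cases.

1. *$w_{j2}^0>0$.* The two activation regions overlap in an interval of length of order $\kappa^3/n$. Once $Y\ge0$, (11) shows that point 1 stays active for a time at least of order $\kappa$. By (10), it raises $Y$ by order $\kappa$ in that time, which (11) can never undo. The neuron passes without delay.

2. *$w_{j2}^0<0$ and $w_{j3}^0<0$.* The activation regions leave a gap of length of order $\kappa^3/n$. The neuron enters the gap, is inactive on all five points there, and stays.

3. *$w_{j2}^0<0$ and $w_{j3}^0>0$.* Inside the gap, the motion is exactly (11). On a compact interval where $V<0$, every upward movement in the gap is $o(\kappa^3/n)$, so the neuron cannot cross. Next take any fixed interval after time $s$ on which $V>0$, and divide it into thirds. In the first third, $Y$ is nonnegative at some moment, since otherwise point 2 would raise it by a fixed positive amount. By (11), $Y$ is then at least of order $\kappa^2/n\gg\kappa^3/n$ throughout the last third. Point 1 is active there and raises $Y$ by a fixed positive amount, so the neuron never returns.

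In case 3, the neuron therefore leaves at the limiting time

$$
\tau(s)=\inf\{t\in[s,T]:V(t)>0\},
$$

with $\tau(s)=T$ if this set is empty. Its summand in $B_1^m(t)$ tends to $(A_1(t)-A_1(\tau(s)))_+$. Its summand in $B_2^m(t)$ tends to $(A_2(t)-A_2(s))_+$, which does not involve $V$.

For each sign of $a_j^0$, the marks in case 3 have density $c_*=1/(8\sqrt{2\pi})$. Collecting the terms that depend on $V$, we obtain for every $t$

$$
B^m(t)-\tilde B^m(t)=G(t)-\tilde G(t)+O(q^4)+o(1),\tag{12}
$$

where $G_3=0$ and

$$
G_1(t)=c_*\int_0^t\big(A_1(t)-A_1(\tau(s))\big)_+dA_2(s),\qquad G_2(t)=-c_*\int_0^t\big(A_2(t)-A_2(\tau(s))\big)_+dA_1(s).
$$

In particular, $G$ is a function of $(H,\Xi_1,\Xi_2)$, and $\|G\|_\infty=O(q^2)$.

**Step 4: the limit of the generalization error.** Since $n/m\to\infty$, (8) and (10) show that $\Delta^m=\sqrt m(h-\tilde h)$ satisfies

$$
\Delta^m(t)=B^m(t)-\tilde B^m(t)+K^m\int_0^tD^m\Delta^m\,ds+o(1).
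$$

The diagonal matrix $D^m$ of divided differences converges uniformly to $D=\mathrm{diag}(\rho_c'(\bar h_c))$. Let $\mathcal LB$ denote the value at time $T$ of the solution of $\Delta(t)=B(t)+K\int_0^tD\Delta\,ds$. By (12) and bounded convergence,

$$
\Delta^m(T)=\mathcal LG-\mathcal L\tilde G+O(q^4)+o(1).
$$

Because $\tilde\theta_k$ is independent of $S$,

$$
\sqrt{nm}\,ge_k=\mathbb E\sum_{\iota=1}^5\xi^n_\iota\sqrt m\,\Big[\ell\big(h_{\tilde\theta_k}(x^{(\iota)}),y^{(\iota)}\big)-\ell\big(h_{\theta_k}(x^{(\iota)}),y^{(\iota)}\big)\Big].\tag{13}
$$

Apply Lemma 2 with $J=\{1,\ldots,n\}$. Both runs have the same reference $\bar\theta$, and $\mathbb E\sum_i\omega_i^2\le T^2/n+T\eta/b\le C/n$. Hence $\sqrt m$ times each bracket in (13) is bounded in $L^{3/2}$. Since $\xi^n$ is bounded in $L^6$, the integrand is uniformly integrable.

The term with $\tilde G$ has mean zero, and $\mathbb E\|\xi\|=O(\sqrt q)$. Using (9), we conclude that

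$$
\liminf\sqrt{nm}\,ge_k\ge\sum_{c=1}^3\mathbb E\big[R_c(\bar h_c(T))(\mathcal LG)_c\big]-Cq^{9/2}.\tag{14}
$$

For $c=1,2$ and $l=1,2$, we have $\mathrm{Cov}(\xi_c,\Xi_l)=-p_c+p_c=0$. So $\xi_1$ and $\xi_2$ are independent of $(H,\Xi_1,\Xi_2)$, and the terms $c=1,2$ in (14) vanish.

**Step 5: the remaining term is positive.** Let $q\to0$ with $\lambda$ fixed. Then $\bar h=H+O(q)$ and $D(t)=D(0)+O(q^2)$, with $D=O(q)$. Since $G_3=0$,

$$
(\mathcal LG)_3=-\frac q{2\pi}\int_0^T\big[\psi'(H_1)G_1+\lambda\psi'(H_2)G_2\big]dt+O(q^4).
$$

In particular, this quantity is always $O(q^3)$.

The vector $\sqrt q\,(\Xi_1,\Xi_2)$ has a nondegenerate Gaussian limit, so $V$ keeps its sign with probability tending to one. If $V<0$ throughout, then $G=0$. If $V>0$ throughout, then $\tau(s)=s$, and both $G_1(t)$ and $-G_2(t)$ equal

$$
\tfrac12c_*\lambda q^2t^2\psi(-H_1)\psi(H_2)+O(q^3).
$$

Thus, outside an event of probability tending to zero,

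$$
(\mathcal LG)_3=-\frac{c_*\lambda T^3q^3}{12\pi}\,W_\lambda\,\mathbf 1\{V(0)>0\}+O(q^4),
$$

where $W_\lambda=\psi(-H_1)\psi(H_2)[\psi'(H_1)-\lambda\psi'(H_2)]$.

Given $H$, the variables $R_3(H_3)=\xi_3\psi(-H_3)-\xi_4\psi(H_3)$ and $V(0)$ are jointly Gaussian and centered. Their covariance is $\psi(-H_3)-\psi(H_3)$, and

$$
\mathrm{Var}(V(0)\mid H)=\frac{\psi(-H_3)^2}{\lambda q}+\frac{\psi(H_3)^2}q+\frac1{p_5}.
$$

For such a pair, $\mathbb E[R\,\mathbf 1\{V>0\}]=\mathrm{Cov}(R,V)/\sqrt{2\pi\mathrm{Var}\,V}$. By the Cauchy–Schwarz inequality on the exceptional event and bounded convergence,

$$
q^{-7/2}\,\mathbb E\big[R_3(\bar h_3(T))(\mathcal LG)_3\big]\longrightarrow\frac{c_*T^3\lambda^{3/2}}{12\pi\sqrt{2\pi}}\;\mathbb E\Big[W_\lambda\frac{e^{H_3}-1}{\sqrt{1+\lambda e^{2H_3}}}\Big].\tag{15}
$$

As $\lambda\to0$, the last expectation tends to $\mathbb E[W_0(e^{H_3}-1)]$. To see that this is positive, let $\mathbb E_W$ denote expectation under the law reweighted by $W_0>0$.

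The variables $H_1,H_2$ are independent, $\psi$ is increasing and $\psi'$ is even. Hence $\mathbb E_WH_2\ge0$ and $\mathbb E_W\psi(H_1)\le1/2$. Gaussian integration by parts gives

$$
\mathbb E_WH_1=\tfrac12\mathbb E_W[1-3\psi(H_1)]\ge-\tfrac14 .
$$

Now $H_3$ equals $(H_1+H_2)/\pi$ plus an independent centered Gaussian variable of variance $1/2-1/\pi^2$. By Jensen's inequality,

$$
\mathbb E_We^{H_3}\ge\exp\Big(\frac14-\frac1{2\pi^2}-\frac1{4\pi}\Big)>1 .
$$

Choose $\lambda$ so that the limit in (15) is positive. Then choose $q$ so small that the right side of (14) is positive. This proves (A).

**Step 6: proof of (B).** Here only group 3 is present, its input is exactly $v_3$, and $\rho_3(u)=1/2-\psi(u)$. The fluctuation $R_3$ is the constant $\xi_3\sim N(0,1/4)$. Expansion (8) holds by Step 1 with $\beta=0$, and (10) holds with error $O_P(\sqrt\eta)=o_P(n^{-1/2})$.

The equation for $\bar h_3$ is now autonomous, and $H_3\ne0$ almost surely, so $\rho_3(\bar h_3)$ never vanishes. Step 3 then gives $B_3^m-\tilde B_3^m\to0$. Since $n/m$ is bounded and $K_{33}=1$,

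$$
\sqrt n\,\big(h_3(T)-\tilde h_3(T)\big)\to(\xi_3-\tilde\xi_3)\int_0^T\exp\Big(-\int_t^T\psi'(\bar h_3)\,ds\Big)dt .
$$

Use (13) with $\sqrt n$ in place of $\sqrt m$. Lemma 2 again gives uniform integrability. As $\psi'\le1/4$, we obtain $\liminf n\,ge_k\ge1-e^{-T/4}>0$. ∎

### 5.5 Proof of Corollary 2

Fix $T$ and $m\ge m_0$, and take the example of Theorem 3 with $\eta\le\min(\kappa^4,1)/n$. Since $\|\nabla f(X,\theta)\|\le2\|\theta\|$, the iterates satisfy $\|\theta_s\|\le e^{2T}\|\theta_0\|$. The distribution has at most five points, so the generalization error conditional on $\theta_0$ is at most $C(1+\|\theta_0\|^2)/\sqrt n$ in absolute value.

Its average over $\theta_0$ is at least $c/\sqrt{nm}$. Hence there is a radius $R$, independent of $n$, and an initialization with $\|\theta_0\|\le R$ whose conditional error is at least $c/(2\sqrt{nm})$.

Fix this initialization. Multiply $f$ by a smooth compactly supported function of $\theta$ that equals one on the ball of radius $e^{2T}R+1$. The iterates and the generalization error do not change. The new loss is bounded and Lipschitz, uniformly in $n$, so the flatness term in (2) is $O(\sigma)$.

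Since $\sum_s\eta_s^2\le T/n$, the right side of (2) is $O(\sigma+n^{-3/2}/\sigma)$. Taking $\sigma=n^{-3/4}$ completes the proof. ∎
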